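# EXACT OPTIMAL INVESTIGATION IS #P-HARD WITH TWO STATES AND TWO COST OUTCOMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the complexity of Kaplan's model for investigating a two-state (in control, out of control) system. For every fixed rational discount factor it is #P-hard to decide whether investigation is optimal at a given belief, or to compute a prescribed number of digits of the optimal cost or control limit. This holds with only two cost outcomes and under the Monotone Condition. Conversely, a #P oracle suffices to compute those digits for any finite number of outcomes, without that condition. Hardness extends to the Bayes risk (two outcomes) and the optimal threshold (three outcomes) in Shiryaev's detection problem. In the last section all probabilities are held fixed, and the optimal cost function is shown to remain hard for almost every member of a two-parameter family of four-outcome models.

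## 1. INTRODUCTION

A manager who receives a poor cost report must decide whether it reflects chance or a fault worth correcting. Kaplan [8] formulated this as a Bayesian decision problem with two hidden states. Closely related models are due to Girshick and Rubin [5] in quality control and Shiryaev [16] in change detection. The form of the solution is classical: investigate when the probability of being in control falls to a control limit. Finding the limit has been more troublesome, and Magee [10] turned to heuristic rules for this reason.

Buckman and Miller [2] treat Kaplan's model as a regenerative stopping problem. Under their Monotone Condition a one-period comparison identifies the policy, and it remains to solve one equation in one unknown. They compare this procedure with the methods of Brown [1] and Sondik [17] on an example with two cost outcomes, and they meet the curse of dimensionality on passing to many systems. Their work leaves open whether even one system can be solved exactly in polynomial time.

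General partially observed problems are PSPACE-hard over a finite horizon (Papadimitriou and Tsitsiklis [14]) and undecidable over an infinite one (Madani, Hanks and Condon [9]). For the related probabilistic automata, Rote [15] obtains undecidability with seven states. These constructions use more states and a richer choice of actions than Kaplan's model has. Some inventory and scheduling problems are #P-hard [7], [12], but there the input lists a separate distribution for each period or job. Kaplan's model is stationary, and with two outcomes it is specified by five numbers. We know of no earlier hardness result for it.

We prove that the two-outcome model is #P-hard, even under the Monotone Condition. Thus two states, two decisions and two observations are already enough for intractability. As in the work of Manders and Adleman [11] on quadratic equations, a whole combinatorial instance must be stored in a few numbers. We store a graph in the minimal polynomial of a number closely approximated by a scaled likelihood ratio. Its perfect matchings become report histories with almost the same posterior probability, and their number can be recovered from the control limit.

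Section 4 contains this result, a lower bound on the size of optimal sets of rules, and the application to Shiryaev's problem. Section 5 gives the matching upper bound for computing digits. Section 6 treats models with fixed probabilities. The hardness results concern time polynomial in the number of digits. They do not rule out approximations whose work is polynomial in the reciprocal of the error.

## 2. THE KAPLAN MODEL

State 1 is in control and state 2 is out of control. In each period state 1 persists with probability $p$, $0<p<1$, while state 2 persists until corrected. A period which begins in state $i$ produces a report $y$ from a finite set with probability $f_i(y)$, and has expected cost $m_i$, where $m_1<m_2$. An investigation costs $K$ and restores state 1 at once. The discount factor is $\alpha$, $0<\alpha<1$.

We subtract $m_1$ from each period's cost and measure all costs in units of $m_2-m_1$. If $x$ is the probability of state 1, the expected cost of a period is then $1-x$. After report $y$ the new probability is
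$$x'=\frac{pxf_1(y)}{xf_1(y)+(1-x)f_2(y)} .$$
The optimal cost $F$ is the unique bounded solution of
$$F(x)=\min\{K+\alpha F(p),\ 1-x+\alpha E F(x')\}. \tag{1}$$
We assume $0<K<1/(1-\alpha p)$, since for larger $K$ it is optimal never to investigate.

Let $x_0,x_1,\dots$ be the probabilities when no investigation is made. Then $E[x_{t+1}\mid x_0,\dots,x_t]=px_t$. We use the standard change of variable
$$b=\frac{1-p}{p},\qquad x=\frac1{1+bR},\qquad a_y=\frac{f_2(y)}{pf_1(y)} .$$
Every model we construct has $f_1(y)>0$, and the updating rule becomes
$$R'=a_yR+1. \tag{2}$$

Rational inputs are written in binary. To compute a number *to $k$ digits* is to approximate it within $2^{-k}$, with $k$ given in unary. A problem is *#P-hard* if every counting problem in #P can be solved in polynomial time with a subroutine for it. A polynomial algorithm for such a problem would imply P = NP. We use Valiant's theorem [19] that counting the perfect matchings of a bipartite graph is #P-hard.

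We sometimes apply bisection to a function $\varphi$ which can be evaluated only within $\varepsilon$. If the computed value exceeds $\varepsilon$ in absolute value, its sign is correct. Otherwise $|\varphi|\le2\varepsilon$ and the search stops.

## 3. THE REGENERATIVE STOPPING PROBLEM

For $0\le c\le1$ define
$$G(x,c)=\sup_\tau E_x\sum_{t<\tau}\alpha^t(x_t-c),\qquad \Phi(c)=G(1,c),$$
where $\tau$ ranges over stopping rules based on the reports. Let $C(x,c)$ be the same supremum over $\tau\ge1$. Then
$$C(x,c)=x-c+\alpha EG(x',c),\qquad G=\max\{0,C\}.$$

Both $G$ and $C$ are Lipschitz in $c$ with constant $1/(1-\alpha)$. For a fixed rule we may replace $x_t$ by the indicator of state 1, so its return is affine in $x$. Hence $G$ and $C$ are convex in $x$, and Lipschitz in $x$ with the same constant. Also $G$ is nondecreasing in $x$, because $G\ge0$ and $G(0,c)=0$.

We have $\Phi(0)=1/(1-\alpha p)$ and $\Phi(1)=0$. From $x=1$ it is optimal to take $\tau\ge1$, and therefore
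$$c'-c\le\Phi(c)-\Phi(c')\le\frac{c'-c}{1-\alpha}\qquad(c<c'). \tag{3}$$
Thus $\Phi(c)=K$ has a unique root $c(K)$ in $(0,1)$. The first proposition is Theorem 2 of [2] in our notation.

**Proposition 1.** If $c=c(K)$, then $F(x)=(1-c)/(1-\alpha)-G(x,c)$. Investigation is optimal exactly when $C(x,c)\le0$.

**Proof.** Put $J=(1-c)/(1-\alpha)$ and $\bar F=J-G$. Then $J-C(x,c)=1-x+\alpha E\bar F(x')$, so
$$\bar F(x)=\min\{J,\ 1-x+\alpha E\bar F(x')\}.$$
Since $G(1,c)=K>0$, we have $J-K=\bar F(1)=\alpha\bar F(p)$. Hence $\bar F$ satisfies (1). Q.E.D.

**Proposition 2.** For $0<c<1$ the function $C(\cdot,c)$ has a unique zero $x^*=x^*(c)$, and $x^*\le c$. The sign of $C(x,c)$ is that of $x-x^*$, and
$$|C(x,c)|\ge|x-x^*|,\qquad |x^*(c)-x^*(c')|\le\frac{|c-c'|}{1-\alpha}. \tag{4}$$

**Proof.** We have $C(0,c)=-c$ and $C(x,c)\ge x-c$. Convexity gives a unique zero $x^*\le c$, the stated signs, and $|C(x,c)|\ge(c/x^*)|x-x^*|$. The second inequality follows by applying the first at $x=x^*(c')$. Q.E.D.

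The *control limit* is $x^*(c(K))$. For later use put $W(R)=G(x,c)/(cbx)$ and $r=(1-c)/(cb)$. The probability of report $y$, multiplied by $x'$, is $pxf_1(y)$. It follows that
$$W(R)=\max\Big\{0,\ r-R+\alpha p\sum_y f_1(y)W(a_yR+1)\Big\}. \tag{5}$$

## 4. TWO COST OUTCOMES

Let $0<q<1$ and $X>1$. We consider outcomes 0 and 1, with
$$p=\frac1{1-q+qX},\qquad f_1=(1-q,\ q),\qquad f_2=(p(1-q),\ pqX). \tag{6}$$
Since $f_2(1)>f_1(1)$, the outcomes may be regarded as a low and a high reported cost. Here $a_0=1$ and $a_1=X$. By (2), $R$ increases by at least one in each period, so $x_t$ decreases.

The Monotone Condition of [2] says that the process cannot leave the set of beliefs where stopping is at least as good as waiting exactly one period. That set has the form $\{x\le c\}$, so in model (6) the condition holds for every $c$. Moreover
$$x^*(c)=c,\qquad \Phi(c)=\sum_{t\ge0}\alpha^tE_1(x_t-c)^+ .$$

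Call a polynomial $P(s)$ *positive* if all its coefficients, from the constant term to the leading term, are positive integers. Starting from $x_0=1$ we have $R_0=0$ and $R_1=1$. Thereafter $R_t=P(X)$, where report 0 replaces $P$ by $P+1$ and report 1 replaces it by $sP+1$.

This is a bijection between report sequences for periods $1,\dots,t-1$ and positive polynomials with $P(1)=t$. Indeed, the last report was 1 exactly when the constant term is 1, so the steps can be undone uniquely. The degree of $P$ is the number of reports equal to 1. The probability of observing this sequence and being in control in period $t$, multiplied by $\alpha^t$, is
$$\omega(P)=(\alpha p)^{P(1)}(1-q)^{P(1)-1-\deg P}q^{\deg P}.$$
If $c=1/(1+b\theta)$, then $x_t-c=cb\,x_t(\theta-R_t)$. Consequently
$$\Phi(c)=cb\,\Psi(\theta),\qquad \Psi(\theta)=\theta+\sum_{P\text{ positive}}\omega(P)\,(\theta-P(X))^+ . \tag{7}$$

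A change in the slope of $\Psi$ therefore measures the histories which lead to a given value of $R$. The next proposition makes these histories count matchings. We write $\|Z\|$ for the sum of the absolute values of the coefficients of a polynomial $Z$.

**Proposition 3.** Fix $\mu>0$. Given a bipartite graph with $N\ge1$ perfect matchings, one can construct in polynomial time an irreducible integer polynomial $Q$ of degree $m$, a positive polynomial $T$ of degree $D$, and an integer $M\ge\mu$ with the following properties.

(i) The numbers $m$, $D$, $M$ and $T(1)$ are polynomially bounded in the size of the graph.

(ii) All roots of $Q$ have modulus less than $M$. The polynomial $Q$ changes sign between $1$ and $1+1/D$, and between $M/6$ and $M$, where $M/6>2$.

(iii) Exactly $N$ positive polynomials $P$ satisfy $P\equiv T \pmod Q$. Each has $\deg P=D$ and $P(1)=T(1)$.

**Proof.** Number the edges $0,\dots,n-1$. Find one perfect matching and let $h^0$ be its indicator vector. In the integer unknowns $h_0,\dots,h_n$ impose
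$$h^0_e+h_e\ge0\ \text{ for each edge }e,\qquad \sum_{e\ni v}h_e=0\ \text{ for each vertex }v,\qquad h_n=0.$$
There are $N$ solutions, since these conditions say that $h_n=0$ and $(h^0_e+h_e)$ is the indicator of a perfect matching. Every solution has $|h_j|\le1$ and $\sum_jh_j=0$. Replacing each equation by two inequalities, we write the system as
$$d_i+\sum_{j=0}^nA_{ij}h_j\ge0,\qquad i=1,\dots,I, \tag{8}$$
with $d_i\in\{0,1\}$ and $A_{ij}\in\{-1,0,1\}$.

Put $\ell=n+1$, $m=I\ell+3$ and $D=m+n+1$. Let $M$ be the least even integer which is at least $\max(100D^2,\mu)$. Define
$$A(s)=\sum_{i=1}^I\sum_{j=0}^nA_{ij}s^{i\ell-j},$$
$$Q(s)=2+2A(s)-2A(1)s^{m-2}+Ms^{m-2}(s-1)-3s^m .$$
The exponents $i\ell-j$ run once through $1,\dots,m-3$. Thus, for $H(s)=\sum_{j=0}^nh_js^j$,
$$\text{the coefficient of }s^{i\ell}\text{ in }QH\text{ is }2\sum_jA_{ij}h_j. \tag{9}$$
Eisenstein's criterion at 2 shows that $Q$ is irreducible. It is primitive because its extreme coefficients are $2$ and $-3$. Also $\|Q\|\le2M+4m\le3M$.

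By Cauchy's bound every root has modulus at most $1+(M+2m)/3<M$. Hence $Q(M)<0$. We have $Q(1)=-1$, and for $s\ge1$,
$$Q(s)/s^{m-2}\ge M(s-1)-3s^2-4m .$$
The right side is positive at $s=1+1/D$ and at $s=M/6$. This proves (ii). Let $\zeta>M/6$ be a real root.

Define $S(s)=\sum_{k=0}^{D-2}S_ks^k$ by $S_{i\ell}=2d_i$ for $1\le i\le I$, and $S_k=3M$ for all other $k$. Put
$$U=1+s+\dots+s^D,\qquad T=U+S.$$
Then (i) holds.

Suppose that $h$ solves (8). Since $h_n=0$, the degree of $QH$ is at most $D-2$. Its coefficients have absolute value at most $\|Q\|\le 3M$. Together with (9), this shows that $S+QH$ has nonnegative coefficients. Therefore $P=T+QH$ is positive and has degree $D$. Since $H(1)=0$, we have $P(1)=T(1)$. Distinct solutions give distinct polynomials.

Conversely, let $P=T+QH$ be positive, with no assumption on its degree. By Gauss's lemma $H$ has integer coefficients. If $\deg P<D$, the leading coefficient of $P-T$ would be $-1$, whereas that of $QH$ is divisible by 3. Hence $\deg P\ge D$, and $P-U$ has nonnegative integer coefficients. At the root $\zeta$,
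$$(P-U)(\zeta)=S(\zeta)\le\frac{3M\zeta^{D-1}}{\zeta-1}<\zeta^D,$$
because $\zeta(\zeta-1)>(M/6)(M/6-1)>3M$. It follows that $P-U=S+QH$ has degree at most $D-1=m+n$. Thus $\deg H\le n$, and (9) applies. Nonnegativity of the coefficients of $s^{i\ell}$ in $S+QH$ is precisely (8). Q.E.D.

The data of the model must be rational, so we replace a root of $Q$ by a nearby fraction. The estimate below is the usual separation bound for algebraic numbers, which Garsia [3] applied to random sums of powers.

**Proposition 4.** In either of the intervals $(1,1+1/D)$ and $(M/6,M)$ one can compute in polynomial time a rational $X$, together with a rational $\delta\in(0,1/4)$, such that for every positive $P$,
$$|P(X)-T(X)|<\delta\ \text{ if }P\equiv T \pmod Q,\qquad |P(X)-T(X)|>3\delta\ \text{ otherwise}.$$

**Proof.** Put $L=4T(1)+DM$. For any $X$ in either interval, we claim that $Z=P-T$ satisfies
$$\deg Z\le L,\qquad\|Z\|\le2^L \tag{10}$$
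whenever $P(X)\le T(X)+1$. In the first interval $X^D<3$, so $\deg P<P(1)\le3T(1)+1$. In the second interval both $2^{\deg P}$ and $P(1)$ are at most $T(1)M^D+1$. Either pair of bounds gives (10). By (iii), (10) also holds whenever $P\equiv T$. Any remaining $P$ has $P(X)>T(X)+1$ and needs no further attention.

Let $\xi$ be a root of $Q$ in the chosen interval. If $Z$ satisfies (10) and is not divisible by $Q$, its resultant with $Q$ is a nonzero integer. Hence
$$1\le3^{\deg Z}\prod_{Q(z)=0}|Z(z)|\le3^L(2M)^{L(m-1)}|Z(\xi)| .$$
Thus $|Z(\xi)|\ge4\delta$, where $\delta=(2M)^{-Lm}/4$. If $Q$ divides $Z$, then $Z(\xi)=0$.

On $[1,M]$ we have $|Z'|\le L(2M)^L$. It is therefore enough to take $X$ in the interval at distance less than $\delta/(L(2M)^L)$ from a root in that interval. Polynomially many bisections find such an $X$. Q.E.D.

**Theorem 1.** Fix a rational $\alpha\in(0,1)$. Each of the following problems is #P-hard for Kaplan models with rational data and two outcomes which satisfy the Monotone Condition:

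1. deciding whether investigation is optimal at a given rational $x$;
2. computing the control limit to $k$ digits;
3. computing the optimal cost $F(1)$ to $k$ digits.

This remains true if either (a) $f_1=(1/2,1/2)$, or (b) $p$ is any fixed rational number in $(0,1)$.

**Proof.** A graph with no perfect matching can be recognized in polynomial time. For any other bipartite graph, apply Propositions 3 and 4. In case (a) choose $X$ in the first interval and $q=1/2$. In case (b) take $\mu=6/p$, choose $X$ in the second interval, and put $q=(1/p-1)/(X-1)\in(0,1)$. In both cases (6) defines a model with polynomially many digits.

Let $\theta_0=T(X)$. We claim that
$$\Psi(\theta_0+2\delta)-\Psi(\theta_0+\delta)-\Psi(\theta_0-\delta)+\Psi(\theta_0-2\delta)=N\delta\,\omega(T). \tag{11}$$
A term of (7) with $P\not\equiv T$ is affine on $[\theta_0-2\delta,\theta_0+2\delta]$ and contributes zero, as does the term $\theta$. A term with $P\equiv T$ contributes $\delta\omega(P)$. By (iii) there are $N$ of these, all with $\omega(P)=\omega(T)$. This proves (11).

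The positive rational $\delta\omega(T)$ is computable in polynomial time. By (7) and (11), we can therefore recover the integer $N$ from polynomially many digits of $\Phi$ at four known rational points.

It remains to evaluate $\Phi(c)$ using any one of the three subroutines. Investigation at $x=c$ is optimal exactly when $c\le c(K)$, that is, when $K\le\Phi(c)$. Thus the first subroutine gives $\Phi(c)$ by bisection on $K$. The second approximates $c(K)$, so bisection again gives $\Phi(c)$, with error controlled by (3). The third also approximates $c(K)$, since Proposition 1 gives
$$c(K)=1-(1-\alpha)(F(1)+K).$$
Q.E.D.

**Comment.** In case (b) one may keep the values $\alpha=.98$ and $p=.9$ of the example in [2]. The model is then specified by just two numbers, $q$ and $K$.

The example in [2] is solved by a set of 25 rules in the sense of Brown [1]. Each rule names a decision and, for each report, the rule to be used next. The following bound needs no assumption from complexity theory.

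**Proposition 5.** Fix a rational $\alpha\in(0,1)$. For each $v$ there is a rational model (6) in which every set of rules optimal from $x=1$ has at least $v!$ members. The number of digits in its data, and the greatest possible time between investigations under the optimal policy, are bounded by a polynomial in $v$.

**Proof.** Use case (a) for the complete bipartite graph with $v$ vertices on each side. Put $\theta=\theta_0+\delta$ and $K=\Phi(1/(1+b\theta))$. Continuing is uniquely optimal for $R<\theta$, and investigating is uniquely optimal for $R>\theta$. Since $R_t\ge t$ and $\theta\le3T(1)+1$, the time to investigation is polynomially bounded. The nonzero terms of (7) have a common denominator of polynomial length, so $K$ has polynomially many digits.

Write each of the $v!$ polynomials in (iii) as $P_i=s^mB_i+B_i'$, with $\deg B_i'<m$. The history of $P_i$ passes through $B_i$. Its remaining reports transform any positive $B$ into $s^mB+B_i'$. The $B_i$ are distinct, since a nonzero multiple of $Q$ has degree at least $m$. They have degree $n+1<m$.

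Fix the report in period 0, and suppose the histories of $B_i$ and $B_j$, $i\ne j$, lead to the same rule. We may assume $B_j(X)\ge B_i(X)$. The rules prescribe continuing throughout the history of $P_i$, including its end. They therefore do so for $P=s^mB_j+B_i'$.

Now $P-P_i=s^m(B_j-B_i)$ is not divisible by $Q$, and $P(X)\ge P_i(X)>\theta_0-\delta$. Proposition 4 gives $P(X)>\theta_0+3\delta$. The rules thus make a strictly suboptimal decision with positive probability, a contradiction. Q.E.D.

In Shiryaev's problem [16] there is no restart and no discounting. We start from $x_0=1$, let $\nu$ be the first period in state 2, and minimize
$$\Pr(\tau<\nu)+\gamma E(\tau-\nu)^+,\qquad \gamma>0.$$

**Corollary.** For Shiryaev's problem with rational data, computing the minimum risk to $k$ digits is #P-hard with two outcomes. Computing the optimal threshold to $k$ digits is #P-hard with three outcomes.

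**Proof.** Since $Ex_\tau=1-(1-p)E\sum_{t<\tau}x_t$, the risk equals
$$1-(1-p+\gamma)E\sum_{t<\tau}(x_t-c),\qquad c=\frac{\gamma}{1-p+\gamma}.$$
This is the stopping problem of Section 3 with $\alpha=1$ and $r=p/\gamma$. Its value is finite because $\sum_tEx_t$ is finite. Equations (7) and (11) involve finite sums and remain valid. In case (a) the minimum risk is $1-\gamma b\Psi(p/\gamma)$, and the first assertion follows from (11).

For the second assertion keep this $X$ and this function $\Psi$, whose persistence probability is $p_0=2/(1+X)$. Form a new model with $p=(1+p_0)/2$ and
$$f_1=\Big(\frac{p_0}{2p},\ \frac{p_0}{2p},\ 1-\frac{p_0}p\Big),\qquad f_2=\Big(\frac{p_0}2,\ \frac{p_0X}2,\ 0\Big).$$
The multipliers are $1,X,0$. With $\theta=r+(1-p_0)W(1)/2$, equation (5) becomes
$$W(R)=\max\Big\{0,\ \theta-R+\frac{p_0}2\big(W(R+1)+W(XR+1)\big)\Big\}.$$
Since $C(x,c)\le x/(1-p)-c$, $W$ vanishes for large $R$. Downward induction shows that the threshold is $R=\theta$, and that $p_0W(1)=\Psi(\theta)-\theta$. Therefore
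$$r=\theta-\frac{1-p_0}{2p_0}\,(\Psi(\theta)-\theta).$$
Because $\sum_P\omega(P)=p_0/(1-p_0)$, the right side has slope between $1/2$ and $1$. It vanishes at zero. Given a subroutine for the threshold, bisection on $r\in[\theta/2,\theta]$ evaluates $\Psi$ at any prescribed $\theta$, and (11) applies. Q.E.D.

## 5. A COMPUTATIONAL PROCEDURE

We next show that counting is also sufficient. The procedure tests a proposed limit by starting the process at that limit, an idea familiar from the allocation indices of Gittins [6].

**Theorem 2.** Fix a rational $\alpha\in(0,1)$. For Kaplan models with rational data and any finite number of outcomes, the control limit and $F(x)$ at rational $x$ can be computed to $k$ digits in polynomial time with a #P oracle. The Monotone Condition is not required.

**Proof.** For rational $z$ let $\tau_z$ be the first $t\ge1$ with $x_t\le z$, and put
$$C_z(x,c)=E_x\sum_{t<\tau_z}\alpha^t(x_t-c).$$
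To obtain $k$ digits it is enough to keep $O(k)$ periods. For rational $x$ and $c$, the contribution of each report sequence is computable in polynomial time, and these contributions have a common denominator of polynomial length. The positive and negative parts of their sum can therefore be obtained from a #P oracle.

Fix $c\in(0,1)$ and write $x^*=x^*(c)$. If $z\le x^*$, then (4) gives
$$C_z(z,c)\le C(z,c)\le-(x^*-z).$$
If $z>x^*$, continuing is optimal at all times before $\tau_z$. Since $G$ is nondecreasing,
$$C(z,c)=C_z(z,c)+E_z[\alpha^{\tau_z}G(x_{\tau_z},c)]\le C_z(z,c)+\alpha C(z,c).$$
Hence $C_z(z,c)\ge(1-\alpha)(z-x^*)$. Bisection on $z$ therefore computes $x^*(c)$ to any prescribed number of digits.

Now choose $z$ between $x^*$ and $x^*+\varepsilon$. The rule which stops at the first $t\ge0$ with $x_t\le z$ loses at most $G(z,c)\le\varepsilon/(1-\alpha)$. Its return is either zero or $C_z(x,c)$. We can thus approximate $G(x,c)$, and in particular $\Phi(c)$.

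An outer bisection computes $c(K)$, by (3). Proposition 1, inequality (4) and the Lipschitz bound for $G$ then give $F(x)$ and the control limit. Both bisections use $O(k)$ steps and $O(k)$ digits. Q.E.D.

**Comment.** The generalized model of [2] has $n$ independent systems which are corrected together. Suppose that all their multipliers are at least one, as in (6). The proof of Proposition 1 applies with the running cost expressed through the cost-weighted mean $\bar x_t$ of the $n$ probabilities. This mean decreases, so $\Phi(c)=\sum_t\alpha^tE(\bar x_t-c)^+$, which a #P oracle approximates as above. Computing digits of the optimal cost of such an $n$-system model therefore reduces in polynomial time to the same problem for one system with two outcomes.

## 6. MODELS WITH FIXED PROBABILITIES

In Theorem 1 the graph is stored in the report probabilities. With four outcomes it can instead be stored in $K$ and the initial belief. Fix rational $\alpha,p\in(0,1)$. For real $u,v>1/p$, take four outcomes labelled by their multipliers $u,1/u,v,1/v$, and set
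$$f_1(u)=\frac{1/p-1/u}{2(u-1/u)},\qquad f_1(1/u)=\frac12-f_1(u),$$
with the same formulas for $v$. Put $f_2(a)=pa f_1(a)$. Both are strictly positive probability distributions.

We use two published results. Counting the Eulerian circuits of a planar 4-regular graph is #P-hard (Ge and Štefankovič [4]). A planar graph of maximum degree four can be drawn, in polynomial time, on a square grid of polynomial size with its edges as internally disjoint grid paths (Tamassia and Tollis [18]). The idea of reading a product of affine maps as a lattice path is also used for metabelian groups; see [13].

**Theorem 3.** For Lebesgue almost every $(u,v)\in(1/p,\infty)^2$, computing $F(x)$ to $k$ digits in this fixed model, given rational $K$ and $x$, is #P-hard. Here the reduction is allowed to read polynomially many digits of $u$ and $v$.

**Proof.** *Step 1. Separation.* There are at most $(2(L+1)^2+1)^L$ nonzero integer polynomials $Z$ in two variables with degree at most $L$ in each and $\|Z\|\le L$. Let $\varepsilon=2^{-L^2}$. The leading coefficient of $Z$ in the second variable has modulus at least $\varepsilon^L$ at $u$, unless $u$ is within $\varepsilon$ of one of its roots. Then $|Z(u,v)|\ge\varepsilon^{2L}$, unless $v$ is within $\varepsilon$ of a root of $Z(u,\cdot)$.

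The exceptional pairs have measure at most $4L\varepsilon$ in any unit square. By the Borel–Cantelli lemma, almost every pair satisfies
$$|Z(u,v)|\ge2^{-2L^3} \tag{12}$$
for all sufficiently large $L$ and all such $Z$. Fix such a pair.

*Step 2. Histories as walks.* For a word $w$ of $t$ reports, let $g_w$ be the composition of the maps (2). Regard the four outcomes as the steps $(\pm1,0)$ and $(0,\pm1)$. Reading $w$ backwards gives a lattice walk $z_0=0,z_1,\dots,z_t$. With the notation $[(i,j)]=u^iv^j$,
$$g_w(R)=\sum_{i=0}^{t-1}[z_i]+[z_t]R. \tag{13}$$
Thus $g_w(1)$ records the number of visits to each lattice point.

Draw a connected planar 4-regular graph on the grid, first subdividing any loops and parallel edges. Magnify the drawing by ten. Two of its lattice points are now neighbors only if the drawing joins them. The point which minimizes $[z]$ has no neighbor to its left or below it, so it is a bend in an edge. It can be found in polynomial time by (12). Translate it to the origin and delete the point $(0,1)$.

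Let $n(z)=2$ at points of degree four, $n(z)=1$ at the other remaining points, and $n(z)=0$ elsewhere. Call a word *good* if its walk visits each $z$ exactly $n(z)$ times.

Such a walk must end at $(0,2)$, whose only neighbor can be visited only once. If a point of degree two and both its neighbors are visited once, the walk uses both incident segments once. A point next to a vertex of degree four therefore uses the segment leading away from that vertex once, and must use its other segment once as well. Hence every segment is used exactly once. Conversely, every walk from the origin which uses each segment once is good.

The number $N$ of good words is therefore the number of Eulerian circuits of the graph, up to starting point and reversal. Good walks have the same endpoint and the same numbers of horizontal and vertical steps. They consequently have the same number of steps in each direction. The weight
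$$\rho(w)=\prod_{y\text{ in }w}\alpha f_2(y)$$
has a common value $\rho$ on them, which can be computed from the drawing. Put $\theta_0=\sum_zn(z)[z]$. For a good word,
$$g_w(R)=\theta_0+v^2(R-1).$$
Since $[z]\ge1$ on the drawing, (13) also gives $g_{w'}(1)\le\theta_0-1$ for each proper prefix $w'$.

*Step 3. Choice of $K$.* Choose a polynomially bounded $L$, at least the length of a good word and large enough for (12), such that $\alpha^L/(1-\alpha)<\rho/4$. Multiply $g_w(1)-\theta_0$ by $(uv)^L$ and apply (12) with $2L+2$ in place of $L$. We obtain a rational $\sigma\in(0,1)$ of polynomial length such that
$$|g_w(1)-\theta_0|\ge\sigma\quad\text{if }|w|\le L\text{ and }w\text{ is not good}.$$
Let $B$ be an integer exceeding $u$ and $v$, and put $h=\sigma B^{-L}/8$.

A subroutine for $F$ gives $c=1-(1-\alpha)F(0)$ and $G(x,c)=F(0)-F(x)$. It also locates the control limit, since
$$(x-x^*)^+\le G(x,c)\le(x-x^*)^+/(1-\alpha).$$
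By (3) and (4), the control limit is Lipschitz in $K$. Also $1-K\le x^*\le c(K)$, so it tends to 1 and to 0 at the two ends of the range of $K$. Bisection therefore finds in polynomial time a rational $K$ whose limit $x^*=1/(1+b\theta)$ satisfies
$$|\theta-\theta_0|<hB^{-L}.$$

*Step 4. Recovery of $N$.* Let $\mathcal T(R)$ be the set of words $w$ such that $g_{w'}(R)<\theta$ for every prefix $w'$, including the empty word and $w$ itself. Put $\Lambda(R)=\sum_{w\in\mathcal T(R)}\rho(w)$. The rule which continues on $\mathcal T(R)$ is optimal at $R$. By (5), its normalized return is affine in the starting point, with slope $-\Lambda(R)$. Since $W$ is the supremum of the returns of all rules, it is convex and $W'=-\Lambda$ almost everywhere.

Let $h\le\eta\le2h$. Every good word lies in $\mathcal T(1-\eta)$ and not in $\mathcal T(1+\eta)$. Conversely, any word in this difference has a prefix $w'$ with
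$$g_{w'}(1-\eta)<\theta\le g_{w'}(1+\eta).$$
If $|w'|\le L$, then $|g_{w'}(1)-\theta_0|\le2hB^L+hB^{-L}<\sigma$, so $w'$ is good. The words longer than $L$ have total weight less than $\rho/4$. Hence
$$0\le\Lambda(1-\eta)-\Lambda(1+\eta)-N\rho\,\Lambda(\theta_0-v^2\eta)<\rho/4 .$$
We have $\Lambda(\theta_0-v^2\eta)\ge1$, because the empty word is counted. Integrating over $\eta$ shows that
$$\frac{v^2\,[\,W(1-2h)-W(1-h)-W(1+h)+W(1+2h)\,]}{\rho\,[\,W(\theta_0-2v^2h)-W(\theta_0-v^2h)\,]}$$
lies between $N$ and $N+1/4$.

The denominator is at least $\rho v^2h$. This bound, the number $c\ge x^*$, and the beliefs at which $W$ is evaluated all have polynomially bounded logarithms. Polynomially many digits of $F$, $u$ and $v$ therefore determine $N$. Q.E.D.

**Comment.** For any one of these models, a polynomial algorithm for $F$ with access to the digits of $u$ and $v$ would give polynomial-size circuits for #P. We have not proved hardness for a fixed model with rational probabilities, nor determined the complexity of the $n$-system model with unrestricted multipliers.
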